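\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{chngcntr}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\spn}{sp}

\title{Average-Reward Learning and Planning with Options\\ on Unbalanced Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the convergence theorem of Wan, Naik, and Sutton for inter-option Differential Q-learning. That theorem and its later extensions require step sizes that make all state-option pairs learn at asymptotically the same speed. We show that, in every weakly communicating problem, comparable speeds suffice if the reward-rate parameter $\eta$ is below a positive threshold. No threshold is needed if $\eta$ is slowly decreased. This covers one global step-size sequence with $\epsilon$-greedy behavior. We also show that the option values converge to a single solution of the Bellman equation, even if the solutions form a set of high dimension, when the step sizes are $O(n^{-\omega})$ with $\omega>2/3$ and option lengths are estimated by averaging. For asynchronous updates, this was known only for two particular families of step sizes, of order $1/n$ and $1/(n\log n)$. A two-state example shows that the exponent $2/3$ is sharp. The convergence results also hold for the intra-option, prediction, and planning algorithms.
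\end{abstract}

\section{Introduction}

Options let a reinforcement learning agent choose among behaviors that last many time steps (Sutton, Precup, \& Singh 1999). For continuing problems, Wan, Naik, and Sutton (2021b) introduced \emph{inter-option Differential Q-learning}, which learns option values together with an estimate of the optimal reward rate. With primitive actions it reduces to Differential Q-learning (Wan, Naik, \& Sutton 2021a). Their main theorem states that the algorithm converges if the semi-Markov decision process (SMDP) induced by the options is unichain and the step sizes meet conditions due to Borkar (1998) and Abounadi, Bertsekas, and Borkar (2001).

That theorem has since been improved. Yu, Wan, and Sutton (2024) closed a gap in its stability argument. Wan, Yu, and Sutton (2024) extended it to weakly communicating SMDPs. In these problems two solutions of the Bellman equation need not differ by a constant, and the values were shown to approach the \emph{set} of solutions. Yu, Wan, and Sutton (2025) obtained convergence to a \emph{single} solution for the step sizes $1/(An)$ and $1/(An\log n)$ with $A$ sufficiently large. For the first family they also require the update frequencies to converge at a polynomial rate. Finite-time bounds are known for synchronous algorithms (Kar et al.\ 2026, Saha et al.\ 2026) and, under stronger assumptions on the model, for some asynchronous ones (e.g., Chen \& Nanda 2025).

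All of these theorems for asynchronous Differential Q-learning use \emph{local clocks}: the step size of a pair is indexed by the number of its own updates. Their conditions are designed so that all pairs accumulate step size at the same asymptotic speed, which makes the algorithm behave like a synchronous one. The conditions exclude the step sizes $n^{-\omega}$ for every $\omega<1$. They also exclude the simplest implementation, in which one \emph{global clock} indexes all step sizes. For prediction under a fixed behavior policy, where the mean dynamics are linear, Blaser, Wang, and Zhang (2026) gave sufficient conditions for convergence with a global clock, one of which involves a small reward-rate parameter $\eta$. Antrobius and Zhang (2026) showed that the prediction algorithm can diverge with a global clock. We know of no corresponding convergence theorem for control.

Our first contribution is such a theorem. In every weakly communicating SMDP, inter-option Differential Q-learning converges for all sufficiently small $\eta$, provided that no pair's accumulated step size stalls while the others keep growing. The relative speeds may be unequal, may depend on the estimates, and need not converge. If $\eta$ is slowly decreased, then its initial value is arbitrary. If the speeds are asymptotically equal, then every constant $\eta$ works, and we recover the earlier theorems for this algorithm.

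Our second contribution concerns convergence to a single solution. We prove it whenever the step sizes are bounded by a multiple of a nonincreasing sequence whose $3/2$-th powers are summable, under a mild condition on the option-length estimates. This includes all step sizes allowed by Wan, Yu, and Sutton (2024), as well as $n^{-\omega}$ for $\omega>2/3$. Our third contribution is an example in which, for each $\omega\in(1/2,2/3]$, the values approach the solution set but almost surely have no limit.

The proofs build on several earlier ideas. Kar et al.\ (2026) bounded the distance to the solution set by the Bellman residual in weakly communicating MDPs. They used this bound to compare noisy and noise-free synchronous iterations over blocks of steps, and we follow that plan. Geometric convergence of synchronous undiscounted value iteration goes back to Schweitzer and Federgruen (1979). Tseng, Bertsekas, and Tsitsiklis (1990) and Borkar and Soumyanath (1997) analyzed max-norm non-expansions by following the coordinates at maximal distance from a fixed point. The exponent $2/3$ appears in Bravo and Cominetti's (2024) sufficient conditions for synchronous iterations of non-expansions. What we add is a contraction estimate that is uniform over asynchronous schedules, an analysis of the feedback through the reward-rate estimate (which, on unbalanced clocks, no longer just shifts all values by a constant), and the matching counterexample.

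\section{Problem Setting}
\label{sec: setting}

Consider a finite MDP with states $\calS$ and dynamics $p$, together with a finite set of options $\calO$. Option $o$ takes action $a$ in state $s$ with probability $\pi(a\mid s,o)$ and stops on reaching $s'$ with probability $\beta(s',o)$. Let $\calI\doteq\calS\times\calO$ and $N\doteq\abs{\calI}$. Executing a pair $i=(s,o)$ produces a final state, a cumulative reward, and a length, with joint law $\hat p(\cdot\mid i)$. We write $P(\cdot\mid i)$ for the law of the final state, $r(i)$ for the expected reward, and $l(i)\ge1$ for the expected length. We assume that every $l(i)$ is finite. The lengths then have geometric tails, so lengths and rewards have finite variances.

\begin{assumption}[Weak communication]\label{assu: wc}
There is a nonempty set $\calS'\subseteq\calS$ that is closed under $P$ and in which every state can be reached from every other by some sequence of options. The states outside $\calS'$ are transient under every stationary policy over options.
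\end{assumption}

Every unichain SMDP satisfies Assumption~\ref{assu: wc}. Under this assumption the optimal reward rate $r_*$ is the same from all states, and the optimality equation
\begin{align}\label{eq: opt}
F(q)=0,\qquad\text{where}\quad F(q)(i)\doteq r(i)-r_*l(i)+\sum_{s'}P(s'\mid i)\,v_q(s')-q(i)
\end{align}
and $v_q(s)\doteq\max_o q(s,o)$, has a solution (Schweitzer \& Federgruen 1978, Puterman 1994). Denote the set of solutions by $\calQ$. In a unichain SMDP, $\calQ$ is a line parallel to the all-one vector $e$. In general it can have more dimensions. We write $\norm{\cdot}$ for the max norm, $\spn(x)\doteq\max_i x(i)-\min_i x(i)$, and
\[
V(x)\doteq\min_{q\in\calQ}\norm{x-q}.
\]

In the \emph{prediction} problem we are given a stationary policy $\mu$ over options, and Assumption~\ref{assu: wc} is replaced by the assumption that the chain induced by $\mu$ and $P$ is unichain. In \eqref{eq: opt}, $r_*$ is then replaced by the reward rate of $\mu$, and $v_q(s)$ by $\sum_o\mu(o\mid s)q(s,o)$. The definitions of $\calQ$ and $V$ change accordingly.

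\section{Inter-Option Learning and Planning Algorithms}
\label{sec: inter}

We describe Wan et al.'s (2021b) algorithm in a form that covers both learning and planning. At step $n$ the agent chooses a nonempty set $Y_n\subseteq\calI$, and step sizes $\alpha_n(i)\ge0$ and $\beta_n(i)\in[0,1]$ that vanish outside $Y_n$. These choices and the current estimates are measurable with respect to the history $\calF_n$. For each $i\in Y_n$ the agent then obtains an $\calF_{n+1}$-measurable sample $(\hat S'_n(i),\hat R_n(i),\hat L_n(i))$ whose law given $\calF_n$ is $\hat p(\cdot\mid i)$. The updates are
\begin{align}
\delta_n(i)&\doteq\hat R_n(i)-L_n(i)\bar R_n+v_{Q_n}(\hat S'_n(i))-Q_n(i),\label{eq: delta}\\
Q_{n+1}(i)&\doteq Q_n(i)+\alpha_n(i)\,\delta_n(i)/L_n(i),\\
\bar R_{n+1}&\doteq\bar R_n+\eta_n\textstyle\sum_{i\in Y_n}\alpha_n(i)\,\delta_n(i)/L_n(i),\\
L_{n+1}(i)&\doteq L_n(i)+\beta_n(i)\big(\hat L_n(i)-L_n(i)\big).\label{eq: L}
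\end{align}
Entries outside $Y_n$ do not change. The initial values are arbitrary and may be random, with $L_0\ge e$. In learning, $Y_n$ contains just the pair being executed. In planning, the samples come from a model. If the model provides $l$, one may set $L_n\equiv l$ and ignore all conditions on $\beta_n$.

Let $\abs{\alpha_n}\doteq\sum_i\alpha_n(i)$. We measure time by accumulated step size, for one pair and in total:
\[
\tau_i(m,n)\doteq\sum_{k=m}^{n-1}\alpha_k(i),\qquad \tau(m,n)\doteq\sum_{k=m}^{n-1}\abs{\alpha_k}.
\]
The reward-rate parameter is
\[
\eta_n\doteq\eta\,\big(1+\tau(0,n)\big)^{-\theta},\qquad \eta>0,\quad 0\le\theta<1.
\]
The choice $\theta=0$ is Wan et al.'s algorithm. The choice $\theta>0$ is a variant that moves the reward rate to a slower time scale. Two time scales were also used by Gosavi (2004) and in Abounadi et al.'s (2001) SSP Q-learning, whose analyses need a state that is recurrent under all policies.

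\begin{assumption}[Step sizes]\label{assu: rm}
Almost surely, for every $i$, $\sum_n\alpha_n(i)=\sum_n\beta_n(i)=\infty$ and $\sum_n\big(\alpha_n(i)^2+\beta_n(i)^2\big)<\infty$.
\end{assumption}

For a positive integer $B$, we call the clocks \emph{$B$-comparable} if, almost surely, for all sufficiently large $m$ and all $n\ge m$,
\[
\tau(m,n)\ge B\quad\Longrightarrow\quad \tau_i(m,n)\ge1\ \text{ for every } i.
\]
We call them \emph{balanced} if, almost surely, for every $x>0$,
\[
\lim_{m\to\infty}\ \sup\big\{\abs{\tau_i(m,n)-\tau(m,n)/N}:\ i\in\calI,\ n\ge m,\ \tau(m,n)\le x\big\}=0.
\]
Under Assumption~\ref{assu: rm}, balanced clocks are $2N$-comparable. The next assumption is used only for convergence to a single solution.

\begin{assumption}[Summability]\label{assu: sum}
(i) There is a deterministic, positive, nonincreasing sequence $\bar a_n$ such that $\sum_n\bar a_n^{3/2}<\infty$ and $\sup_n\abs{\alpha_n}/\bar a_n<\infty$ almost surely. (ii) $\sum_n\sum_i\alpha_n(i)\abs{L_n(i)-l(i)}<\infty$ almost surely.
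\end{assumption}

\begin{theorem}[Convergence of inter-option algorithms]\label{thm: inter}
Let Assumptions~\ref{assu: wc} and~\ref{assu: rm} hold. For every $B$ there is an $\eta_0>0$, depending only on $B$ and the SMDP, such that the conclusions below hold in each of the following cases:
\begin{itemize}\itemsep0pt
\item[(a)] the clocks are $B$-comparable, $\theta=0$, and $\eta\le\eta_0$;
\item[(b)] the clocks are $B$-comparable, $\theta>0$, and $\eta$ is arbitrary;
\item[(c)] the clocks are balanced, $\theta=0$, and $\eta$ is arbitrary.
\end{itemize}
For inter-option Differential Q-learning (\ref{eq: delta}--\ref{eq: L}), almost surely:
\begin{enumerate}\itemsep0pt
\item $\bar R_n\to r_*$ and $V(Q_n)\to0$;
\item for all sufficiently large $n$, every deterministic policy that is greedy with respect to $Q_n$ is optimal;
\item if Assumption~\ref{assu: sum} also holds, then $Q_n$ converges to a single point of $\calQ$, which may depend on the sample path.
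\end{enumerate}
Conclusions 1 and 3 also hold in the prediction problem, with $\eta_0$ depending on $\mu$ as well.
\end{theorem}

The theorem follows from a general result in Appendix~\ref{app: general}; the reduction is in Appendix~\ref{app: inter}.

\textbf{Remark:} If $\theta=0$, then $\bar R_n-\eta\sum_iQ_n(i)$ is constant. When $\calQ$ is a line, as in the unichain case, conclusion 1 therefore already gives convergence of $Q_n$ to the solution $q$ with $\eta\sum_i(q(i)-Q_0(i))=r_*-\bar R_0$.

We next show which implementations meet the conditions. Let $a_n$ be a positive, eventually nonincreasing sequence with $\sum_n a_n=\infty$ and $\sum_n a_n^2<\infty$. Let $\nu_n(i)$ be the number of updates of $i$ before step $n$. For $i\in Y_n$, a global clock sets $\alpha_n(i)=a_n$ and local clocks set $\alpha_n(i)=a_{\nu_n(i)}$. We call the updates \emph{persistent} if there are $d\ge1$ and $p_0>0$ such that
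\[
\Pr\big(i\in Y_{n+1}\cup\dots\cup Y_{n+d}\mid\calF_n\big)\ge p_0\qquad\text{for all } n \text{ and } i.
\]
The earlier theorems use local clocks with the following conditions, up to indexing conventions. Here $A(n)\doteq\sum_{k\le n}a_k$.
\begin{itemize}\itemsep0pt
\item[(E1)] $\sup_n a_{\lfloor yn\rfloor}/a_n<\infty$ for every $y\in(0,1)$.
\item[(E2)] $A(\lfloor yn\rfloor)/A(n)\to1$ for every $y\in(0,1)$.
\item[(E3)] For some constant $\Delta>0$, $\liminf_n\nu_n(i)/n\ge\Delta$ almost surely for every $i$.
\item[(E4)] For $x>0$, let $n^x\doteq\min\{m>n:\sum_{k=n+1}^m a_k\ge x\}$ and $\tilde\tau_i^x(n)\doteq\sum_{k=\nu_n(i)}^{\nu_{n^x}(i)}a_k$. For all $x,i,j$, the ratio $\tilde\tau_i^x(n)/\tilde\tau_j^x(n)$ almost surely has a limit.
\end{itemize}

\begin{theorem}[Admissible schedules]\label{thm: schedules}
\leavevmode
\begin{enumerate}\itemsep0pt
\item With a global clock and persistent updates, the clocks are $\lceil 2Nd/p_0\rceil$-comparable.
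\item With local clocks, (E1), and persistent updates, the clocks are $B$-comparable for some $B$, and $\sup_n\abs{\alpha_n}/a_n<\infty$ almost surely.
\item With local clocks and (E1)--(E4), the clocks are balanced and Assumption~\ref{assu: sum}(i) holds.
\item Suppose that every pair is updated infinitely often and that $\beta_n(i)=(\nu_n(i)+1)^{-\omega'}$ for $i\in Y_n$, where $2/3<\omega'\le1$. Then Assumption~\ref{assu: sum}(i) implies Assumption~\ref{assu: sum}(ii).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app: schedules}. By part 3, case (c) of Theorem~\ref{thm: inter} contains the set convergence that Wan, Yu, and Sutton (2024) proved for this algorithm. It also turns that result into convergence to a point under the single extra condition~\ref{assu: sum}(ii). That condition is vacuous when $L_n\equiv l$, as with primitive actions and $L_0=e$. Part 1 gives the following result, to which the earlier theorems do not apply even in unichain problems.

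\begin{corollary}[One stream, one clock]\label{cor: stream}
Let Assumption~\ref{assu: wc} hold. Suppose that the agent learns from a single stream of experience and that, at every decision, each option has probability at least $\epsilon>0$ given the past. Let the step size be $c(n+1)^{-\omega}$ with $c>0$ and $1/2<\omega\le1$, and let $L_n(i)$ be the average of the lengths observed for $i$. If $\theta>0$, or if $\eta$ is below a positive threshold that depends only on $\epsilon$ and the SMDP, then almost surely $\bar R_n\to r_*$ and the deterministic greedy policies are eventually optimal. If moreover $\omega>2/3$, then $Q_n$ converges almost surely, and its limit solves \eqref{eq: opt} on $\calS'\times\calO$.
\end{corollary}

\begin{proof}
The stream almost surely enters $\calS'$ and stays there. Condition on the history at the entrance time. From then on the algorithm runs on the communicating SMDP with states $\calS'$, and its updates are persistent with $d=\abs{\calS'}$ and a $p_0$ that depends only on $\epsilon$ and $P$. Apply Theorems~\ref{thm: inter} and~\ref{thm: schedules}. A stationary policy that is optimal on $\calS'$ is optimal everywhere, because the other states are transient.
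\end{proof}

\section{Intra-Option Value Learning and Planning Algorithms}
\label{sec: intra}

Wan et al.'s (2021b) intra-option algorithms update several options from one primitive transition, real or simulated. At step $n$ the pair $(S_n,O_n)$ is $\calF_n$-measurable. An action $A_n\sim\pi(\cdot\mid S_n,O_n)$ is drawn, and $p$ gives a reward $R_n$ and a next state $S'_n$. Let $Y_n$ consist of the pairs $(S_n,o)$ for which $\pi(\cdot\mid S_n,o)$ is absolutely continuous with respect to $\pi(\cdot\mid S_n,O_n)$, so that importance sampling is unbiased. For $i=(S_n,o)\in Y_n$, let $\rho_n(i)\doteq\pi(A_n\mid S_n,o)/\pi(A_n\mid S_n,O_n)$ and
\begin{align}
\delta_n(i)&\doteq R_n-\bar R_n+\big(1-\beta(S'_n,o)\big)Q_n(S'_n,o)+\beta(S'_n,o)\,v_{Q_n}(S'_n)-Q_n(i),\label{eq: intra1}\\
Q_{n+1}(i)&\doteq Q_n(i)+\alpha_n(i)\rho_n(i)\delta_n(i),\qquad
\bar R_{n+1}\doteq\bar R_n+\eta_n\textstyle\sum_{i\in Y_n}\alpha_n(i)\rho_n(i)\delta_n(i).\label{eq: intra2}
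\end{align}

\begin{theorem}[Convergence of intra-option algorithms]\label{thm: intra}
Theorem~\ref{thm: inter} holds for the updates (\ref{eq: intra1}--\ref{eq: intra2}), with the conditions on $\beta_n$ and Assumption~\ref{assu: sum}(ii) omitted.
\end{theorem}

The proof is in Appendix~\ref{app: intra}.

\section{Drift Along the Solution Set}
\label{sec: drift}

The power $3/2$ in Assumption~\ref{assu: sum} has an intuitive explanation. With step size $\alpha$, the estimates of two equally good options fluctuate by about $\sqrt\alpha$, and their maximum is biased upward by the same order. Zhang et al.\ (2024) established a bias of this order for discounted Q-learning with a constant step size. In our setting nothing pulls the values back along $\calQ$, so displacements of order $\alpha^{3/2}$ per step can accumulate. The next theorem shows that they can prevent convergence.

\begin{theorem}[The exponent $2/3$ is sharp]\label{thm: sharp}
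Let $1/2<\omega\le2/3$. There are a communicating MDP with two states and three actions, and a deterministic sequence of actions giving persistent updates, with the following property. Run (\ref{eq: delta}--\ref{eq: L}) on the resulting stream, with the actions as options, $L_n\equiv e$, local clocks $a_n=(n+1)^{-\omega}$, and any $\eta$ and $\theta$ allowed in case (a) or (b) of Theorem~\ref{thm: inter}. Then, almost surely, $V(Q_n)\to0$ but $Q_n$ does not converge.
\end{theorem}

The proof is in Appendix~\ref{app: sharp}. Together with Theorems~\ref{thm: inter} and~\ref{thm: schedules}, it shows that, in cases (a) and (b), local clocks with exponent $\omega\in(1/2,1]$ guarantee convergence to a point for all communicating MDPs and all persistent schedules if and only if $\omega>2/3$.

\section{Conclusions, Limitations, and Future Work}

We showed that Differential Q-learning with options does not need its state-option pairs to learn at equal speeds. Comparable speeds suffice when the reward-rate estimate moves slowly enough. We also found the range of polynomial step sizes for which convergence to a single solution is guaranteed.

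The threshold $\eta_0$ depends on the problem. Our proof gives $\eta_0=1/(12800\,N(B+2)^3K)$, where $K$ is the number of epochs that noise-free asynchronous value iteration needs to halve $V$ (Lemma~\ref{lem: halve}). Our general bound on $K$ is far too large to guide the choice of $\eta$, although case (b) avoids that choice. In view of Antrobius and Zhang's (2026) example, we do not expect case (a) to hold for all $\eta$. Good bounds on $K$ would be a first step toward useful finite-time guarantees.

The example in Theorem~\ref{thm: sharp} uses visitation frequencies that change over time. We have not determined whether the values can fail to converge for $\omega\le2/3$ under a stationary behavior policy. Finally, our results are tabular, and they do not cover all of the reward-rate estimators allowed by Yu, Wan, and Sutton (2025).

\section*{References}
\begingroup
\parskip=4pt \parindent=0pt
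\def\hangin{\hangindent=0.2in}

\hangin Abounadi, J., Bertsekas, D., \& Borkar, V. S. (2001). Learning Algorithms for Markov Decision Processes with Average Cost. \emph{SIAM Journal on Control and Optimization}.

\hangin Antrobius, D., \& Zhang, S. (2026). On the Divergence of Differential Temporal Difference Learning without Local Clocks. \emph{ArXiv:2605.06874}.

\hangin Blaser, E., Wang, J., \& Zhang, S. (2026). Almost Sure Convergence of Differential Temporal Difference Learning for Average Reward Markov Decision Processes. \emph{ArXiv:2602.16629}.

\hangin Borkar, V. S. (1998). Asynchronous Stochastic Approximations. \emph{SIAM Journal on Control and Optimization}.

\hangin Borkar, V. S., \& Soumyanath, K. (1997). An Analog Scheme for Fixed Point Computation. I. Theory. \emph{IEEE Transactions on Circuits and Systems I}.

\hangin Bravo, M., \& Cominetti, R. (2024). Stochastic Fixed-Point Iterations for Nonexpansive Maps: Convergence and Error Bounds. \emph{SIAM Journal on Control and Optimization}.

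\hangin Chen, Z., \& Nanda, P. (2025). From Set Convergence to Pointwise Convergence: Finite-Time Guarantees for Average-Reward Q-Learning with Adaptive Stepsizes. \emph{ArXiv:2504.18743}.

\hangin Gosavi, A. (2004). Reinforcement Learning for Long-run Average Cost. \emph{European Journal of Operational Research}.

\hangin Hoffman, A. J. (1952). On Approximate Solutions of Systems of Linear Inequalities. \emph{Journal of Research of the National Bureau of Standards}.

\hangin Kar, A., Chandak, S., Singh, R., \& Bhatnagar, S. (2026). $O(1/n)$ Convergence Rate for RVI Q-Learning. \emph{ArXiv:2611.07676}.

\hangin Puterman, M. L. (1994). \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. John Wiley \& Sons.

\hangin Robbins, H., \& Siegmund, D. (1971). A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications. In \emph{Optimizing Methods in Statistics}.

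\hangin Saha, K., Deb, A., Jonsson, A., \& Basu, D. (2026). Non-asymptotic Convergence of Average-reward Q-learning with Options. \emph{ArXiv:2610.20347}.

\hangin Schweitzer, P. J. (1971). Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming. \emph{Journal of Mathematical Analysis and Applications}.

\hangin Schweitzer, P. J., \& Federgruen, A. (1978). The Functional Equations of Undiscounted Markov Renewal Programming. \emph{Mathematics of Operations Research}.

\hangin Schweitzer, P. J., \& Federgruen, A. (1979). Geometric Convergence of Value-Iteration in Multichain Markov Decision Problems. \emph{Advances in Applied Probability}.

\hangin Sutton, R. S., Precup, D., \& Singh, S. (1999). Between MDPs and Semi-MDPs: A Framework for Temporal Abstraction in Reinforcement Learning. \emph{Artificial Intelligence}.

\hangin Tseng, P., Bertsekas, D. P., \& Tsitsiklis, J. N. (1990). Partially Asynchronous, Parallel Algorithms for Network Flow and Other Problems. \emph{SIAM Journal on Control and Optimization}.

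\hangin Tsitsiklis, J. N. (1994). Asynchronous Stochastic Approximation and Q-learning. \emph{Machine Learning}.

\hangin Wan, Y., Naik, A., \& Sutton, R. S. (2021a). Learning and Planning in Average-Reward Markov Decision Processes. \emph{International Conference on Machine Learning}.

\hangin Wan, Y., Naik, A., \& Sutton, R. S. (2021b). Average-Reward Learning and Planning with Options. \emph{Advances in Neural Information Processing Systems}.

\hangin Wan, Y., Yu, H., \& Sutton, R. S. (2024). On Convergence of Average-Reward Q-Learning in Weakly Communicating Markov Decision Processes. \emph{ArXiv:2408.16262}.

\hangin Yu, H., Wan, Y., \& Sutton, R. S. (2024). Asynchronous Stochastic Approximation with Applications to Average-Reward Reinforcement Learning. \emph{ArXiv:2409.03915}.

\hangin Yu, H., Wan, Y., \& Sutton, R. S. (2025). Average-Reward Reinforcement Learning in Semi-Markov Decision Processes via Relative Value Iteration. \emph{ArXiv:2512.06218}.

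\hangin Zhang, Y., Huo, D., Chen, Y., \& Xie, Q. (2024). Prelimit Coupling and Steady-State Convergence of Constant-Stepsize Nonsmooth Contractive SA. \emph{ACM SIGMETRICS}.

\endgroup

\appendix
\counterwithin{theorem}{section}
\counterwithin{lemma}{section}
\counterwithin{assumption}{section}
\counterwithin{equation}{section}

\section{Formal Theoretical Results and Proofs}

The first subsection proves convergence of a general recursion. Each of the other four proves one theorem of the main text. The letter $C$ denotes finite deterministic constants that may change from line to line but do not depend on the step or block index.

\subsection{A General Differential Recursion}
\label{app: general}

Let $T:\bbR^N\to\bbR^N$ and $G(x)\doteq T(x)-x$. In this subsection $\calQ$ is the zero set of $G$, and $V$ is the max-norm distance to $\calQ$.

\begin{assumption}[Operator]\label{assu: op}
$T$ is monotone and $T(x+ce)=T(x)+ce$ for all $x$ and all $c\in\bbR$. The set $\calQ$ is nonempty, and there is a $\kappa>0$ such that $V(x)\le\kappa\norm{G(x)}$ for all $x$.
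\end{assumption}

Write $\odot$ for the entrywise product and let $f(x)\doteq\sum_i x(i)$. We study the adapted process
\begin{align}
Q_{n+1}&=Q_n+\alpha_n\odot\big(G(Q_n)-z_ne+w_n+\epsilon_n\big),\label{eq: genQ}\\
z_{n+1}&=z_n+\eta_n\big(f(Q_{n+1})-f(Q_n)\big),\label{eq: genz}
\end{align}
whose error we measure by $W_n\doteq V(Q_n)+\abs{z_n}$.

\begin{assumption}[Noise]\label{assu: noise}
The vector $w_n$ is $\calF_{n+1}$-measurable, $\bbE[w_n\mid\calF_n]=0$, and $\bbE[w_n(i)^2\mid\calF_n]\le\sigma^2(1+W_n)^2$ for a constant $\sigma$. Further, $\abs{\epsilon_n(i)}\le\lambda_n(i)(1+W_n)$, where $\lambda_n(i)\to0$ almost surely.
\end{assumption}

\begin{theorem}\label{thm: general}
Let Assumptions~\ref{assu: op} and~\ref{assu: noise} and the conditions on $\alpha_n$ in Assumption~\ref{assu: rm} hold. Suppose that one of the cases (a)--(c) of Theorem~\ref{thm: inter} applies, with $\eta_0\doteq1/(12800\,Nb^3K)$, where $b\doteq B+2$ and $K$ is given by Lemma~\ref{lem: halve}. Then $W_n\to0$ almost surely. If, in addition,
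\begin{align}\label{eq: extra}
\text{Assumption~\ref{assu: sum}(i) holds and}\quad \textstyle\sum_n\sum_i\alpha_n(i)\lambda_n(i)<\infty\ \text{ almost surely},
\end{align}
then $Q_n$ converges almost surely to a point of $\calQ$.
\end{theorem}

We first study the iteration without noise or reward-rate error. We then bound the noise over blocks of steps, and finally account for $z_n$.

\subsubsection*{The noise-free iteration}

Assumption~\ref{assu: op} makes $T$ a max-norm non-expansion. Hence $G$ is $2$-Lipschitz, $\calQ$ is closed, and $\norm{G(x)}\le2V(x)$. The function $V$ is $1$-Lipschitz and $V(x+ce)=V(x)$. If $\alpha_n\in[0,1]^N$, then
\[
\Phi_n(x)\doteq x+\alpha_n\odot G(x)
\]
is a non-expansion that commutes with the addition of constants and fixes every point of $\calQ$. In particular, $V(\Phi_n(x))\le V(x)$.

A \emph{$b$-epoch} is a run of steps $m\le n<m'$ such that $\abs{\alpha_n}\le1/2$ at each step, $\tau_i(m,m')\ge1$ for all $i$, and $\tau(m,m')\le b$. The iterates of the epoch are those with indices $m,\dots,m'$.

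\begin{lemma}\label{lem: window}
Fix $b$. For all integers $d\ge0$ and $H\ge1$ and all $\varepsilon>0$, there is an integer $K(d,H,\varepsilon)$ with the following property. Let $X\subset\bbR^d$ be a closed max-norm ball of radius $\rho>0$, and let $\tilde T:X\to X$ be any max-norm non-expansion. Run $x_{n+1}=x_n+\alpha_n\odot(\tilde T(x_n)-x_n)$ from a point of $X$ through $K(d,H,\varepsilon)$ consecutive $b$-epochs. Then there are $H$ consecutive epochs whose iterates together have diameter at most $\varepsilon\rho$.
\end{lemma}

\begin{proof}
By scaling, take $\rho=1$. The iterates stay in $X$ because $X$ is a product of intervals. We use induction on $d$, starting from $K(0,H,\varepsilon)=H$. For $d\ge1$ let
\[
K'\doteq K(d-1,H,\varepsilon/2),\qquad \delta\doteq(\varepsilon/4)\exp(-2bK'),\qquad K(d,H,\varepsilon)\doteq K'\lceil2/\delta\rceil.
\]
By Brouwer's theorem, $\tilde T$ has a fixed point $q\in X$. The sequence $\norm{x_n-q}$ is nonincreasing and at most $2$. Hence there are $K'$ consecutive epochs, running from index $m$ to index $m'$, over which it falls by at most $\delta$.

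Choose a coordinate $i$ and a sign $\varsigma$ with $\varsigma(x_{m'}(i)-q(i))=\norm{x_{m'}-q}$. For $m\le n\le m'$ put
\[
u_n\doteq\norm{x_m-q}-\varsigma\big(x_n(i)-q(i)\big)\ge0.
\]
Since $\norm{\tilde T(x_n)-q}\le\norm{x_m-q}$, we have $u_{n+1}\ge(1-\alpha_n(i))u_n\ge\exp(-2\alpha_n(i))u_n$. As $u_{m'}\le\delta$, it follows that $0\le u_n\le\varepsilon/4$ for all $m\le n\le m'$. Thus coordinate $i$ varies by at most $\varepsilon/4$ in these epochs.

Now freeze that coordinate. Let $\tilde T'(y)$ consist of the other $d-1$ coordinates of $\tilde T$, evaluated at the point with $i$th coordinate $x_m(i)$ and other coordinates $y$. This is a non-expansion of a unit ball of $\bbR^{d-1}$ into itself. Let $y_n$ be its iteration with the same step sizes, started from the corresponding coordinates of $x_m$. We claim that $\abs{x_n(j)-y_n(j)}\le\varepsilon/4$ for all $j\ne i$ and $m\le n\le m'$. If this holds at $n$, then the two points at which $\tilde T$ is evaluated are within $\varepsilon/4$ of each other. Each difference at $n+1$ is then a convex combination of two numbers of absolute value at most $\varepsilon/4$, which proves the claim.

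The induction hypothesis gives $H$ consecutive epochs between $m$ and $m'$ on which $y_n$ has diameter at most $\varepsilon/2$. On them $x_n$ has diameter at most $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem: halve}
There is an integer $K\ge1$, depending only on $N$, $b$, and $\kappa$, such that running $x_{n+1}=\Phi_n(x_n)$ from any point through any $K$ consecutive $b$-epochs multiplies $V$ by at most $1/2$.
\end{lemma}

\begin{proof}
Let $\rho\doteq V(x_0)$, which we may assume positive. Let $X$ be the ball of radius $\rho$ around a point of $\calQ$ nearest to $x_0$, so that $T(X)\subseteq X$. Take $\varepsilon\doteq1/(6\kappa)$ and $K\doteq K(N,1,\varepsilon)$. Lemma~\ref{lem: window} gives an epoch, from $m$ to $m'$, whose iterates have diameter at most $\varepsilon\rho$. In this epoch $\norm{G(x_n)-G(x_m)}\le2\varepsilon\rho$. The identity $x_{m'}(i)-x_m(i)=\sum_{n=m}^{m'-1}\alpha_n(i)G(x_n)(i)$ therefore gives
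\[
\abs{G(x_m)(i)}\le\varepsilon\rho/\tau_i(m,m')+2\varepsilon\rho\le3\varepsilon\rho .
\]
Hence $V(x_m)\le3\kappa\varepsilon\rho=\rho/2$, and $V$ does not increase afterward.
\end{proof}

\begin{lemma}\label{lem: compare}
Let $\tau(m,m')\le\Lambda$. Suppose that $x_m=y_m$, $E_m=0$, and, for $m\le n<m'$, $\alpha_n\in[0,1]^N$ and
\[
x_{n+1}=\Phi_n(x_n)+\alpha_n\odot u_n+E_{n+1}-E_n,\qquad y_{n+1}=\Phi_n(y_n)+\alpha_n\odot u'_n.
\]
Then $\max_n\norm{x_n-y_n}\le\Lambda\max_n\norm{u_n-u'_n}+(1+2\Lambda)\max_n\norm{E_n}$.
\end{lemma}

\begin{proof}
The sequence $\tilde x_n\doteq x_n-E_n$ satisfies $\tilde x_{n+1}=\Phi_n(\tilde x_n)+\alpha_n\odot(u_n+G(x_n)-G(\tilde x_n))$. Thus step $n$ increases $\norm{\tilde x_n-y_n}$ by at most $\abs{\alpha_n}(\norm{u_n-u'_n}+2\norm{E_n})$. Sum over the steps and add $\norm{E_n}$.
\end{proof}

\subsubsection*{Blocks and their noise}

In case (c) take $B=2N$, so that the clocks are $B$-comparable in all three cases. Let the $j$th epoch consist of the steps $n$ with $j(B+1)\le\tau(0,n)<(j+1)(B+1)$. Almost surely $\abs{\alpha_n}\to0$ and $\tau(0,n)\to\infty$. Hence every sufficiently late epoch has total step size between $B$ and $b=B+2$, and by comparability it is a $b$-epoch.

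Group the epochs into \emph{blocks} of $H$ epochs, where the deterministic integer $H$ is chosen later, and put $\Lambda\doteq bH$. Block $k$ starts at the stopping time $n_k\doteq\min\{n:\tau(0,n)\ge kH(B+1)\}$. When discussing one block we write $m=n_k$ and $m'=n_{k+1}$. A statement about \emph{late} blocks holds almost surely for all sufficiently large $k$. For $m\le n\le m'$ define
\[
E_n\doteq\sum_{j=m}^{n-1}\alpha_j\odot(w_j+\epsilon_j),\qquad
\xi_k\doteq(1+2\Lambda)\max_{m\le n\le m'}\norm{E_n},\qquad
D_k\doteq\max_{m\le n\le m'}\norm{Q_n-Q_m}.
\]

\begin{lemma}\label{lem: within}
In late blocks,
\begin{gather}
\max_{m\le n\le m'}\abs{z_n-z_m}\le\eta_mND_k,\label{eq: zvar}\\
\abs{z_{m'}-z_m-\eta_m\big(f(Q_{m'})-f(Q_m)\big)}\le2(\eta_m-\eta_{m'})ND_k,\label{eq: zend}\\
D_k+\max_{m\le n\le m'}W_n\le C(W_m+\xi_k).\label{eq: growth}
\end{gather}
\end{lemma}

\begin{proof}
Let $d_n\doteq\max_{m\le j\le n}\norm{Q_j-Q_m}$ and $s_n\doteq f(Q_n)-f(Q_m)$, so that $\abs{s_n}\le Nd_n$. For $n>m$, summation by parts gives
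\[
z_n-z_m=\eta_{n-1}s_n+\sum_{j=m+1}^{n-1}(\eta_{j-1}-\eta_j)s_j .
\]
Because $\eta_j$ is nonincreasing, this yields $\abs{z_n-z_m}\le\eta_mNd_n$, and hence \eqref{eq: zvar}. It also yields \eqref{eq: zend}. Using $\norm{G(Q_j)}\le2V(Q_m)+2d_j$ in \eqref{eq: genQ}, we obtain
\[
d_n\le2\Lambda W_m+\xi_k+(2+\eta N)\sum_{j=m}^{n-1}\abs{\alpha_j}d_j .
\]
The discrete Gronwall inequality bounds $D_k$ as in \eqref{eq: growth}. Finally, $W_n\le W_m+(1+\eta N)D_k$.
\end{proof}

The next lemma does not presuppose that the iterates are bounded. As in Tsitsiklis (1994), we divide the noise by a running bound on its scale.

\begin{lemma}\label{lem: noise}
There are random $\gamma_k\ge0$, tending to $0$ almost surely, such that $\xi_k\le\gamma_k(1+W_{n_k})$ in late blocks. Under \eqref{eq: extra}, $\sum_k\gamma_k<\infty$ almost surely.
\end{lemma}

\begin{proof}
For $n_k\le n<n_{k+1}$ let $\overline W_n\doteq1+\max_{n_k\le j\le n}W_j$, which is $\calF_n$-measurable. Let $M_n\doteq\sum_{j<n}\alpha_j\odot w_j/\overline W_j$. Coordinate $i$ of $M_n$ is a local martingale whose conditional variances sum to at most $\sigma^2\sum_j\alpha_j(i)^2<\infty$. So $M_n$ converges almost surely. Therefore
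\[
\psi_k\doteq\max_{m\le n\le m'}\norm{M_n-M_m}\to0,\qquad\text{and also}\qquad
\psi'_k\doteq\sum_{j=m}^{m'-1}\sum_i\alpha_j(i)\lambda_j(i)\to0 .
\]
Since $\overline W_j$ is nondecreasing within a block, summation by parts gives $\norm{E_n}\le(2\psi_k+\psi'_k)\overline W_{m'-1}$. By \eqref{eq: growth},
\[
\xi_k\le C(\psi_k+\psi'_k)(1+W_m+\xi_k).
\]
In late blocks $C(\psi_k+\psi'_k)\le1/2$, so $\gamma_k\doteq2C(\psi_k+\psi'_k)$ has the first property.

Under \eqref{eq: extra}, $\sum_k\psi'_k<\infty$, and it remains to treat $\psi_k$. Let $c_*\doteq\sup_n\abs{\alpha_n}/\bar a_n$. A late block has total step size at least $1$, so
\[
\sqrt{\bar a_{n_{k+1}}}\le\sqrt{\bar a_{n_{k+1}}}\sum_{n=n_k}^{n_{k+1}-1}c_*\bar a_n\le c_*\sum_{n=n_k}^{n_{k+1}-1}\bar a_n^{3/2}.
\]
Hence $\sum_k\sqrt{\bar a_{n_k}}<\infty$ almost surely.

Fix an integer $c\ge1$. Define $\psi_k^c$ like $\psi_k$, with the same blocks, but omit from $M_n$ the terms with $\abs{\alpha_j}>c\bar a_j$. The retained steps of block $k$ each have size at most $c\bar a_{n_k}$, and their total size is at most $\Lambda+c\bar a_0$. Doob's $L^2$ inequality, applied to each coordinate, gives
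\[
\bbE\big[(\psi_k^c)^2\mid\calF_{n_k}\big]\le4\sigma^2c\,\bar a_{n_k}(\Lambda+c\bar a_0).
\]
Thus $\sum_k\bbE[\psi_k^c\mid\calF_{n_k}]<\infty$ almost surely. Because $\psi_k^c$ is nonnegative and $\calF_{n_{k+1}}$-measurable, it follows that $\sum_k\psi_k^c<\infty$ almost surely. On the event $\{c_*\le c\}$ we have $\psi_k^c=\psi_k$ for all $k$, and the union of these events has probability one.
\end{proof}

\subsubsection*{The reward-rate feedback}

\begin{lemma}\label{lem: slow}
In cases (a) and (b), $H$ can be chosen so that $W_{n_k}\to0$ almost surely and, under \eqref{eq: extra}, $\sum_kW_{n_k}<\infty$ almost surely.
\end{lemma}

\begin{proof}
Take $J\doteq80b$ and $H\doteq JK$. Then $\Lambda=JbK$ and $\eta_0=1/(2JN\Lambda)$. In both cases $\eta_m\le\eta_0$ in late blocks. Define
\[
V_k\doteq V(Q_m),\qquad Z_k\doteq bK\abs{z_m},\qquad h_k\doteq\eta_mNbK .
\]
Thus $\Lambda\abs{z_m}=JZ_k$ and, in late blocks, $\eta_mN\Lambda=Jh_k\le1/(2J)$.

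\emph{Step 1: freezing the reward rate.} Let $y_m\doteq Q_m$ and $y_{n+1}\doteq\Phi_n(y_n)-z_m\alpha_n$. Let $q\in\calQ$ be nearest to $Q_m$. Non-expansiveness gives $\norm{y_n-q}\le V_k+\Lambda\abs{z_m}$, so
\begin{align}\label{eq: y1}
\norm{y_n-Q_m}\le2V_k+JZ_k\qquad(m\le n\le m').
\end{align}
By Lemmas~\ref{lem: halve} and~\ref{lem: compare}, each group of $K$ epochs takes $V(y)$ to at most $V(y)/2+Z_k$. There are $J\ge2$ such groups, so
\begin{align}\label{eq: y2}
V(y_{m'})\le V_k/4+2Z_k .
\end{align}
The coefficient of $Z_k$ here does not grow with $J$. We now show that the values move against the sign of $z_m$ by an amount that does.

Suppose that $z_m\ge0$. Monotonicity gives $T(y)-q\le\max_i(y-q)(i)\,e$, so $\max_i(y_n-q)(i)$ is nonincreasing. Let $\bar y$ be its value at the start of an epoch. During that epoch, $u_n\doteq(y_n-q)(i)-\bar y+z_m$ satisfies $u_{n+1}\le(1-\alpha_n(i))u_n$ and starts at a value of at most $z_m$. It therefore ends at a value of at most $\exp(-1)z_m\le z_m/2$. This holds for every $i$, so each epoch lowers the maximum by at least $z_m/2$. Since $Hz_m/2=40Z_k$,
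\begin{align}\label{eq: y3}
y_{m'}-Q_m\le(2V_k-40Z_k)\,e .
\end{align}
Let $\hat z\doteq z_m+\eta_m(f(y_{m'})-f(Q_m))$. By \eqref{eq: y3} and \eqref{eq: y1},
\[
(1-Jh_k)z_m-2\eta_mNV_k\ \le\ \hat z\ \le\ (1-40h_k)z_m+2\eta_mNV_k .
\]
Because $40h_k\le Jh_k\le1$, we conclude that
\begin{align}\label{eq: y4}
\abs{\hat z}\le\abs{z_m}+\eta_mN(2V_k-40Z_k).
\end{align}
For $z_m<0$, the same argument with minima in place of maxima gives \eqref{eq: y4}.

\emph{Step 2: the actual iterates.} Let $\Delta_k\doteq\max_{m\le n\le m'}\norm{Q_n-y_n}$. Lemma~\ref{lem: compare} and \eqref{eq: zvar} give $\Delta_k\le D_k/(2J)+\xi_k$, and \eqref{eq: y1} gives $D_k\le2V_k+JZ_k+\Delta_k$. Hence
\begin{align}\label{eq: dev}
\Delta_k\le V_k/4+Z_k+2\xi_k .
\end{align}
By \eqref{eq: zend}, $\abs{z_{m'}-\hat z}\le\eta_mN\big(\Delta_k+2(1-\eta_{m'}/\eta_m)D_k\big)$. We have $\eta_{m'}/\eta_m\to1$ and $D_k\le C(V_k+Z_k+\xi_k)$. So in late blocks
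\[
\abs{z_{m'}-\hat z}\le\eta_mN(V_k+2Z_k+3\xi_k).
\]
Combining \eqref{eq: y2} with \eqref{eq: dev}, and the last bound with \eqref{eq: y4}, we obtain
\begin{align}
V_{k+1}&\le V_k/2+3Z_k+2\xi_k,\label{eq: Vrec}\\
Z_{k+1}&\le(1-38h_k)Z_k+3h_k(V_k+\xi_k).\label{eq: Zrec}
\end{align}

\emph{Step 3: convergence.} Since $\tau(0,n_k)=kH(B+1)+o(1)$ and $\theta<1$,
\begin{align}\label{eq: h}
\textstyle\sum_kh_k=\infty,\qquad 1/h_k-1/h_{k-1}\to0 .
\end{align}
Let $U_k\doteq\max\{V_k,12Z_k\}$ and $\bar U_k\doteq\max\{U_k,36\xi_k\}$. Then \eqref{eq: Vrec} gives $V_{k+1}\le(\frac12+\frac14+\frac1{18})\bar U_k$, and \eqref{eq: Zrec} gives $12Z_{k+1}\le(1-38h_k+36h_k+h_k)\bar U_k$. As $h_k\le1/(2J^2)$, we get $U_{k+1}\le(1-h_k)\bar U_k$.

By Lemma~\ref{lem: noise} and $W_{n_k}\le2U_k$, we have $36\xi_k\le72\gamma_k(1+U_k)$. Once $144\gamma_k\le1$, the right side is at most $\max\{U_k,144\gamma_k\}$. Thus, for every sufficiently large $k_0$ and all $k\ge k_0$,
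\[
U_k\le\max\Big\{U_{k_0}\prod_{j=k_0}^{k-1}(1-h_j),\ 144\sup_{j\ge k_0}\gamma_j\Big\}.
\]
Letting $k\to\infty$ and then $k_0\to\infty$ shows that $U_k\to0$.

\emph{Step 4: summability.} Under \eqref{eq: extra}, Step 3 and Lemma~\ref{lem: noise} give $\sum_k\xi_k<\infty$. Let $\Psi_k\doteq Z_k/h_{k-1}+8V_k$. Dividing \eqref{eq: Zrec} by $h_k$ and adding eight times \eqref{eq: Vrec} gives
\[
\Psi_{k+1}\le\Psi_k-V_k-\big(14-(1/h_k-1/h_{k-1})\big)Z_k+19\xi_k .
\]
By \eqref{eq: h}, $\Psi_{k+1}\le\Psi_k-V_k-Z_k+19\xi_k$ in late blocks. Since $\Psi_k\ge0$, we conclude that $\sum_kW_{n_k}\le\sum_k(V_k+Z_k)<\infty$.
\end{proof}

\begin{lemma}\label{lem: balanced}
The conclusion of Lemma~\ref{lem: slow} also holds in case (c).
\end{lemma}

\begin{proof}
We separate a common shift from the values, as Abounadi et al.\ (2001) did for the limiting differential equation. Choose an integer $J$ with $(1+4\eta N)(\exp(-\eta J)+2^{-J})\le1/4$, and take $H\doteq2JK$. Within a late block define
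\[
c_n\doteq\sum_{j=m}^{n-1}\frac{\abs{\alpha_j}}{N}z_j,\qquad x_n\doteq Q_n+c_ne,\qquad
E'_n\doteq\sum_{j=m}^{n-1}\Big(\frac{\abs{\alpha_j}}{N}e-\alpha_j\Big)z_j .
\]
Then $x_{n+1}=\Phi_n(x_n)+(E_{n+1}+E'_{n+1})-(E_n+E'_n)$.

To bound $E'_n$, let $\tilde z_j\doteq z_m+\eta(f(Q_j-E_j)-f(Q_m))$. We have $\abs{z_j-\tilde z_j}\le\eta N\xi_k$ and $\abs{\tilde z_{j+1}-\tilde z_j}\le2\eta N\abs{\alpha_j}W_j$. By \eqref{eq: growth}, the largest absolute value and the total variation of $\tilde z_j$ on the block are at most $C(W_m+\xi_k)$. Balance means that the partial sums of $\abs{\alpha_j}e/N-\alpha_j$ within block $k$ tend to zero uniformly as $k\to\infty$. Summation by parts now gives $\norm{E'_n}\le o(1)W_m+C\xi_k$.

Let $y_m\doteq Q_m$ and $y_{n+1}\doteq\Phi_n(y_n)$. Lemmas~\ref{lem: compare} and~\ref{lem: halve} give
\begin{align}\label{eq: chi}
\chi_k\doteq\max_{m\le n\le m'}\norm{x_n-y_n}\le o(1)W_m+C\xi_k,\qquad V(Q_{m'})\le2^{-J}V(Q_m)+\chi_k .
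\end{align}

Next fix an index $u$ in the block. For $u\le n\le m'$ let $g_n\doteq\eta(f(x_n)-f(x_u))$. Since $\norm{y_n-y_u}\le2V(y_u)$, we have $\abs{g_n}\le2\eta N(V(y_u)+\chi_k)$. Also $z_n-g_n=z_u-\eta N(c_n-c_u)$, so
\[
z_{n+1}-g_{n+1}=(1-\eta\abs{\alpha_n})(z_n-g_n)-\eta\abs{\alpha_n}g_n .
\]
In late blocks $\eta\abs{\alpha_n}\le1$, and therefore
\[
\abs{z_n}\le\exp(-\eta\tau(u,n))\abs{z_u}+4\eta N\big(V(y_u)+\chi_k\big).
\]
Apply this to the first $JK$ epochs of the block and then to the last $JK$. The second half has total step size at least $J$, and at its start $V(y)\le2^{-J}V(Q_m)$. Hence
\[
\abs{z_{m'}}\le\exp(-\eta J)\big(\abs{z_m}+4\eta NV(Q_m)\big)+4\eta N2^{-J}V(Q_m)+8\eta N\chi_k .
\]
With \eqref{eq: chi} and the choice of $J$, this gives $W_{m'}\le W_m/4+(1+8\eta N)\chi_k\le W_m/2+C\xi_k$ in late blocks. By Lemma~\ref{lem: noise}, $W_{n_{k+1}}\le\frac34W_{n_k}+C\gamma_k$ in late blocks. Both claims follow.
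\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: general}]
By Lemmas~\ref{lem: noise}--\ref{lem: balanced}, $W_{n_k}\to0$ and $\xi_k\to0$. So $W_n\to0$ by \eqref{eq: growth}. Under \eqref{eq: extra} both sequences are summable, and \eqref{eq: growth} gives $\sum_kD_k<\infty$. Thus $Q_n$ is a Cauchy sequence. Its limit lies in $\calQ$ because $V(Q_n)\to0$.
\end{proof}

\subsection{Theorem~\ref{thm: inter}}
\label{app: inter}

We need two bounds on the Bellman residual $F$ of \eqref{eq: opt}. Kar et al.\ (2026) proved such bounds for MDPs, with explicit constants. We give a short proof for SMDPs.

\begin{lemma}\label{lem: eb}
Under Assumption~\ref{assu: wc}, for all $x\in\bbR^N$,
\[
\spn(x)\le C(1+V(x))\qquad\text{and}\qquad V(x)\le C\norm{F(x)} .
\]
The same bounds hold in the prediction problem.
\end{lemma}

\begin{proof}
Let $c\doteq\norm{F(x)}+\norm{r-r_*l}$ and $v\doteq v_x$. Then
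\begin{align}\label{eq: onestep}
\Big\lvert x(i)-\sum_{s'}P(s'\mid i)v(s')\Big\rvert\le c\qquad\text{for all } i .
\end{align}
Let $\bar s$ maximize $v$ over $\calS'$. Under the uniformly random policy, \eqref{eq: onestep} shows that the expected increase of $v$ per transition is at most $c$. This policy reaches $\bar s$ from every state in expected time at most $C$. Optional stopping gives $v(s)\ge v(\bar s)-Cc$ for all $s$.

Under a deterministic greedy policy, the expected decrease of $v$ per transition is at most $c$. Each of the finitely many deterministic policies reaches $\calS'$ in expected time at most $C$. So $v(s)\le v(\bar s)+Cc$ for all $s$. Together with \eqref{eq: onestep}, these bounds give
\begin{align}\label{eq: span}
\spn(x)\le C(1+\norm{F(x)}).
\end{align}
The first claim follows because $\norm{F(x)}\le2V(x)$.

For a deterministic policy $\mu$, let $X_\mu$ be the polyhedron of vectors for which $\mu$ is greedy. These finitely many polyhedra cover $\bbR^N$, and $F$ is affine on each. Hoffman's (1952) theorem says that the distance to the solution set of a fixed feasible system of linear equations and inequalities is at most a constant times the largest violation of a constraint. If $X_\mu$ meets $\calQ$, apply it to the system $\{x\in X_\mu,\ F(x)=0\}$ to get $V(x)\le C\norm{F(x)}$ on $X_\mu$.

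If $X_\mu$ does not meet $\calQ$, then $\inf_{X_\mu}\norm{F}>0$, because this infimum is the value of a linear program and is attained. Fix $q\in\calQ$. By \eqref{eq: span}, $V(x)\le\spn(x)+\spn(q)\le C(1+\norm{F(x)})$, and on $X_\mu$ this is at most a constant times $\norm{F(x)}$.

In the prediction problem $F$ is affine and $\calQ$ is a line $q+\bbR e$. The second bound then follows from Hoffman's theorem, and the first from $\spn(x)\le\spn(q)+2V(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: inter}]
Following Schweitzer (1971), let $G(x)(i)\doteq F(x)(i)/l(i)$ and $T(x)\doteq x+G(x)$. The map $T$ commutes with the addition of constants, and it is monotone because $l(i)\ge1$. With Lemma~\ref{lem: eb}, this verifies Assumption~\ref{assu: op}.

We have $L_n(i)\ge1$ and
\[
\bbE\big[(L_{n+1}(i)-l(i))^2\mid\calF_n\big]\le(1-\beta_n(i))(L_n(i)-l(i))^2+C\beta_n(i)^2 .
\]
By the almost-supermartingale theorem of Robbins and Siegmund (1971), $(L_n(i)-l(i))^2$ converges and $\sum_n\beta_n(i)(L_n(i)-l(i))^2<\infty$. Hence $L_n\to l$ almost surely.

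Let $z_n\doteq\bar R_n-r_*$. For $i\in Y_n$, the quantity $X_n(i)\doteq\hat R_n(i)+v_{Q_n}(\hat S'_n(i))-Q_n(i)$ has conditional mean $l(i)(G(Q_n)(i)+r_*)$. Set
\[
w_n(i)\doteq\frac{X_n(i)-\bbE[X_n(i)\mid\calF_n]}{L_n(i)},\qquad
\epsilon_n(i)\doteq\Big(\frac{l(i)}{L_n(i)}-1\Big)\big(G(Q_n)(i)+r_*\big),
\]
and set both to zero outside $Y_n$. For $i\in Y_n$ we then have $\delta_n(i)/L_n(i)=G(Q_n)(i)-z_n+w_n(i)+\epsilon_n(i)$. So the algorithm has the form (\ref{eq: genQ}--\ref{eq: genz}).

The conditional variance of $w_n(i)$ is at most $C(1+\spn(Q_n))^2$, which is at most $C(1+W_n)^2$ by Lemma~\ref{lem: eb}. Thus Assumption~\ref{assu: noise} holds with $\lambda_n(i)\doteq(2+\abs{r_*})\abs{L_n(i)-l(i)}$, and Assumption~\ref{assu: sum} implies \eqref{eq: extra}. Theorem~\ref{thm: general} gives conclusions 1 and 3, for both control and prediction.

For conclusion 2, let $\mu$ be deterministic and greedy with respect to $x$. For $i=(s,\mu(s))$,
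\[
r(i)-r_*l(i)+\sum_{s'}P(s'\mid i)v_x(s')-v_x(s)=l(i)G(x)(i).
\]
Average this identity over the stationary distribution of any recurrent class of $\mu$, and divide by the average length. The result shows that the reward rate of the class is within $\norm{G(x)}\le2V(x)$ of $r_*$. There are finitely many deterministic policies and classes. So, when $V(x)$ is small enough, every recurrent class of $\mu$ has reward rate $r_*$, and $\mu$ is optimal.
\end{proof}

\subsection{Theorem~\ref{thm: schedules}}
\label{app: schedules}

We use the following elementary fact here and in Appendix~\ref{app: sharp}.

\begin{lemma}\label{lem: var}
Let $c_j=j^{-\omega}$ with $0<\omega\le1$, and let $s_{j+1}=(1-c_j)^2s_j+c_j^2$ for $j\ge1$. Then $c_j/2\le s_{j+1}\le c_j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
We have $s_2=c_1=1$, and we continue by induction. For the lower bound, $s_j\ge c_j/2$ gives $s_{j+1}\ge c_j/2+c_j^3/2$. For the upper bound, $j^\omega-(j-1)^\omega\le1$ gives $(1-c_j)c_{j-1}\le c_j$. So $s_j\le c_{j-1}$ implies $s_{j+1}\le(1-c_j)c_j+c_j^2=c_j$.
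\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: schedules}]
\emph{Part 1.} Fix $i$, and let $I_j$ indicate that $i$ is updated in the window of steps $jd+1,\dots,(j+1)d$. The series $\sum_ja_{(j+1)d}(I_j-\bbE[I_j\mid\calF_{jd}])$ is an $L^2$-bounded martingale, so it converges almost surely. Sum over the windows contained in $[m,n)$, and use persistence and the monotonicity of $a_k$. This gives, uniformly in $n\ge m$ as $m\to\infty$,
\begin{align}\label{eq: persist}
\sum_{k=m}^{n-1}a_k\bbI\{i\in Y_k\}\ \ge\ p_0\sum_ja_{(j+1)d}-o(1)\ \ge\ \frac{p_0}{d}\sum_{k=m}^{n-1}a_k-o(1).
\end{align}
Since $\tau(m,n)\le N\sum_{k=m}^{n-1}a_k$, we get $\tau_i(m,n)\ge p_0\tau(m,n)/(Nd)-o(1)$, which proves the claim.

\emph{Part 2.} The strong law for bounded martingale differences gives $\liminf_n\nu_n(i)/n\ge p_0/d$. By (E1), almost surely,
\begin{align}\label{eq: sandwich}
a_n\le a_{\nu_n(i)}\le Ca_n\qquad\text{for all } i\text{ and all large } n .
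\end{align}
Together with \eqref{eq: persist}, this gives $\tau_i(m,n)\ge p_0\tau(m,n)/(CNd)-o(1)$. Both claims follow.

\emph{Part 3.} That these conditions equalize the clocks is due to Borkar (1998); we include a proof for our definition of balance. Conditions (E1) and (E3) again give \eqref{eq: sandwich}. Fix $x>0$. Then $\tilde\tau_i^x(n)=\tau_i(n,n^x)+o(1)\le Cx+o(1)$. Define $u_0\doteq0$ and $u_{k+1}\doteq(u_k)^x$ in the notation of (E4), so that $A(u_k)=kx+o(k)$. By (E2) and (E3), for every $i$,
\[
\sum_{k'<k}\tilde\tau_i^x(u_{k'})=A(\nu_{u_k}(i))+o(k)=kx+o(k).
\]
The limit in (E4) must therefore be $1$. Hence $\tau_i(n,n^x)-\tau_j(n,n^x)\to0$, almost surely for all $i$, $j$, and all rational $x>0$.

Now let $m$ be large and $\tau(m,n)\le\bar x$. Since $Y_k$ is nonempty, \eqref{eq: sandwich} gives $\sum_{k=m}^{n-1}a_k\le\bar x$. Fix a rational $\varepsilon>0$. For one of the finitely many multiples $x$ of $\varepsilon$ in $(0,\bar x+\varepsilon]$, the sum of the $a_k$ between $n$ and $m^x$ is at most $\varepsilon+o(1)$. By \eqref{eq: sandwich}, $\abs{\tau_i(m,n)-\tau_j(m,n)}\le2C\varepsilon+o(1)$, uniformly in such $n$. As $\varepsilon$ is arbitrary, the clocks are balanced.

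Finally, (E2) with $y=1/2$ implies $A(n)=n^{o(1)}$. For large $n$, monotonicity gives $a_n\le2A(n)/n=n^{-1+o(1)}$. By \eqref{eq: sandwich}, Assumption~\ref{assu: sum}(i) holds with $\bar a_n=(n+1)^{-3/4}$.

\emph{Part 4.} The lengths observed at the successive updates of $i$ are independent and identically distributed. Let $L^{(j)}$ be the estimate after $j$ of them. Lemma~\ref{lem: var} gives $\bbE\lvert L^{(j)}-l(i)\rvert\le Cj^{-\omega'/2}$ for $j\ge1$. The update with $\nu_n(i)=j$ occurs at a step $n\ge j$. Hence
\[
\sum_n\alpha_n(i)\abs{L_n(i)-l(i)}\le\Big(\sup_n\frac{\abs{\alpha_n}}{\bar a_n}\Big)\sum_{j\ge0}\bar a_j\lvert L^{(j)}-l(i)\rvert .
\]
By H\"older's inequality, the terms with $j\ge1$ in the last sum have total expectation at most $C(\sum_j\bar a_j^{3/2})^{2/3}(\sum_jj^{-3\omega'/2})^{1/3}$, which is finite.
\end{proof}

\subsection{Theorem~\ref{thm: intra}}
\label{app: intra}

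\begin{proof}
For an option $o$, let $r_o(s)$ and $P_o(s,s')$ be the expected reward and the transition probabilities of one primitive step under its policy. Let $\Gamma_o(s,s')\doteq P_o(s,s')(1-\beta(s',o))$, and define
\[
T(x)(\cdot,o)\doteq r_o-r_*e+\Gamma_o\,x(\cdot,o)+(P_o-\Gamma_o)v_x,\qquad G(x)\doteq T(x)-x .
\]
The map $T$ is monotone and commutes with the addition of constants. Because expected option lengths are finite, $(I-\Gamma_o)^{-1}=\sum_{j\ge0}\Gamma_o^j$ exists and is nonnegative. Summing over the steps of the option shows that this matrix maps $r_o$ to $r(\cdot,o)$, maps $e$ to $l(\cdot,o)$, and maps $P_o-\Gamma_o$ to the matrix of final-state probabilities. Therefore
\[
F(x)(\cdot,o)=(I-\Gamma_o)^{-1}G(x)(\cdot,o).
\]
So $G$ and $F$ have the same zeros, and $\norm{F(x)}\le\norm{l}\norm{G(x)}$. Lemma~\ref{lem: eb} now verifies Assumption~\ref{assu: op}.

Let $z_n\doteq\bar R_n-r_*$. For $i\in Y_n$, absolute continuity gives $\bbE[\rho_n(i)\delta_n(i)\mid\calF_n]=G(Q_n)(i)-z_n$. The ratios and rewards take finitely many values, so
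\[
\abs{\rho_n(i)\delta_n(i)}\le C\big(1+\abs{z_n}+\spn(Q_n)\big)\le C(1+W_n).
\]
Thus the algorithm has the form (\ref{eq: genQ}--\ref{eq: genz}), and Assumption~\ref{assu: noise} holds with $\epsilon_n=\lambda_n=0$. Theorem~\ref{thm: general} applies, for both control and prediction. Conclusion 2 follows from $V(Q_n)\to0$ as in Appendix~\ref{app: inter}.
\end{proof}

\subsection{Theorem~\ref{thm: sharp}}
\label{app: sharp}

\begin{proof}
\emph{The MDP.} The states are $1$ and $2$. The action \texttt{gamble} keeps the state and pays $+1$ or $-1$ with equal probability. The action \texttt{stay} keeps the state and pays $0$. The action \texttt{move} changes the state and pays $-1$. Here $r_*=0$, and every $q\in\calQ$ satisfies
\[
q(s,\texttt{gamble})=q(s,\texttt{stay})=v_q(s),\qquad q(s,\texttt{move})=v_q(3-s)-1 .
\]

\emph{The actions.} A \emph{turn} is \texttt{gamble} followed by \texttt{stay}. Both updates of the $j$th turn in a state use the step size $c_j\doteq j^{-\omega}$. A \emph{$(k_1,k_2)$-round} starts in state $1$ and consists of $k_1$ turns, a \texttt{move}, $k_2$ turns, and another \texttt{move}. Let $M\doteq10^4$, and let $(\nu_1,\nu_2)$ count the turns completed in the two states.

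The action sequence is built from phases $k=1,2,\dots$. An odd phase starts at $(\nu_1,\nu_2)=(Mu_k,u_k)$, where $u_1=0$. It plays $(M,1)$-rounds until $\nu_2=u'_k$, where $u'_k$ is the least integer with
\[
\sum_{j=u_k+1}^{u'_k}c_j^{3/2}\ge k .
\]
Such an integer exists because $\omega\le2/3$. After the phase we play $(1,M+1)$-rounds. Each raises the negative integer $\nu_2-M\nu_1$ by one, so we eventually reach $(\nu_1,\nu_2)=(u_{k+1},Mu_{k+1})$ for some $u_{k+1}$. An even phase and the transition that follows it are defined in the same way, with the roles of the two states exchanged.

Every round has bounded length and updates all six pairs, so the updates are persistent. By Theorems~\ref{thm: inter} and~\ref{thm: schedules}, almost surely $\bar R_n\to0$ and $V(Q_n)\to0$. Let $\Omega_1$ be the event that these limits hold and that $Q_n$ converges to some $q$, necessarily in $\calQ$, with $v_q(1)\ge v_q(2)$. We use the odd phases to show that $\Pr(\Omega_1)=0$. The same argument with the even phases excludes $v_q(2)\ge v_q(1)$.

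\emph{What convergence would imply.} We work on $\Omega_1$, where the TD errors are bounded. Constants in $O(\cdot)$ may depend on the sample path. Fix a state $s$, and drop it from the notation when no confusion can arise. Just before the $j$th turn in $s$, let $g_j$ and $h_j$ be the estimates for \texttt{gamble} and \texttt{stay}, let $v_j$ be the largest estimate in $s$, and let $z_j$ be the reward-rate estimate. Let $\zeta_j$ be the reward of that turn's gamble. Then
\[
g_{j+1}=g_j+c_j(\zeta_j-z_j+v_j-g_j),\qquad h_{j+1}=h_j+c_j(-z_j+v_j-h_j)+O(c_j^2).
\]
Define $X_1\doteq0$ and $X_{j+1}\doteq(1-c_j)X_j+c_j\zeta_j$. The error $d_j\doteq\abs{g_j-h_j-X_j}$ satisfies $d_{j+1}\le(1-c_j)d_j+O(c_j^2)$. Summing this inequality gives $\sum_jc_jd_j<\infty$. The sum $y_j\doteq g_j+h_j$ satisfies
\begin{align}\label{eq: ysum}
y_{j+1}-y_j=c_j\zeta_j-2c_jz_j+c_j(2v_j-g_j-h_j)+O(c_j^2).
\end{align}
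In both states $2v_j-g_j-h_j\ge\abs{g_j-h_j}$. In state $1$ equality holds for all large $j$, because $q(1,\texttt{move})\le v_q(1)-1$. The series $\sum_jc_j\zeta_j$ converges almost surely.

We now eliminate the reward-rate terms, marking the state by a superscript. In an odd phase, the round containing turn $j$ of state $2$ also contains turns $M(j-1)+1,\dots,Mj$ of state $1$. At least $j/(M+1)-1$ rounds precede it. So all step sizes in the round are $O(c_j)$, and $\bar R_n$ varies by $O(c_j)$ during the round. Moreover, $\sum_{i=M(j-1)+1}^{Mj}c_i=M^{1-\omega}c_j(1+O(1/j))$. Hence
\[
M^{\omega-1}\sum_{i=M(j-1)+1}^{Mj}c_iz_i^{(1)}-c_jz_j^{(2)}=O(c_j^2),
\]
which is summable in $j$. By \eqref{eq: ysum}, the increase of $y^{(2)}-M^{\omega-1}y^{(1)}$ over an odd phase $k$ is therefore at least $\Theta_k-o(1)$, where
\[
\Theta_k\doteq\sum_{j=u_k+1}^{u'_k}c_j\lvert X_j^{(2)}\rvert-M^{\omega-1}\sum_{j=Mu_k+1}^{Mu'_k}c_j\lvert X_j^{(1)}\rvert .
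\]
This increase tends to zero when $Q_n$ converges. Thus, almost surely on $\Omega_1$, $\limsup\Theta_k\le0$ along the odd $k$.

\emph{The drift is unbounded.} The variables $\Theta_k$ depend only on the independent signs $\zeta_j^{(s)}$. We show that, almost surely, $\Theta_k\to\infty$ along the odd $k$.

By Lemma~\ref{lem: var}, $c_j/2\le\bbE X_j^2\le2c_j$ for $j\ge2$. Since $X_j$ is a weighted sum of independent signs, $\bbE X_j^4\le3(\bbE X_j^2)^2$, and H\"older's inequality gives $\bbE\abs{X_j}\ge(\bbE X_j^2/3)^{1/2}$. So $\sqrt{c_j}/3\le\bbE\abs{X_j}\le2\sqrt{c_j}$. Also,
\[
M^{\omega-1}\sum_{i=M(j-1)+1}^{Mj}c_i^{3/2}=M^{-\omega/2}c_j^{3/2}(1+o(1)),\qquad M^{-\omega/2}\le\frac1{10}.
\]
For large odd $k$ it follows that
\[
\bbE\Theta_k\ge\Big(\frac13-\frac15-o(1)\Big)\sum_{j=u_k+1}^{u'_k}c_j^{3/2}\ge\frac k{10}.
\]
Flipping one sign $\zeta_i^{(s)}$ changes $X_j^{(s)}$, for $j>i$, by $2c_i\prod_{i<t<j}(1-c_t)$ in absolute value. The telescoping sum $\sum_{j>i}c_j\prod_{i<t<j}(1-c_t)$ is at most $1$, so the flip changes $\Theta_k$ by at most $2c_i$. The Efron--Stein inequality gives $\operatorname{Var}(\Theta_k)\le2\sum_ic_i^2<\infty$, uniformly in $k$. By Chebyshev's inequality, $\Pr(\Theta_k\le k/20)=O(k^{-2})$. The Borel--Cantelli lemma shows that $\Theta_k\to\infty$ almost surely along the odd $k$. Hence $\Pr(\Omega_1)=0$.
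\end{proof}

\end{document}
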